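\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}

\title{\bf Partial filling and the second phase transition\\ of the scalar field on the fuzzy sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quartic scalar field on the fuzzy sphere, with the standard Laplacian kinetic term, is studied at large $N$ for mass parameter $r=-m^2N^2/2$ and fixed $g/N^2$. This coupling is one power of $N$ below the planar scaling. We prove that the model has the partially filled phase proposed by Polychronakos, in which the two wells hold unequal, nonzero fractions of the eigenvalues. Let $g_c=m^2N^2/[(1+m^2)\ln(1+m^2)-m^2\ln m^2]$. For every $m>0$ and all sufficiently large $g/N^2$, the two fractions differ by exactly $g_c/g$. For $m\ge8$ there is uniform order precisely when $g\le g_c$, and the same filling law holds just above $g_c$, so the transition is of second order. In the further limit $m\to\infty$ the free energy near the transition is found for all fillings, and the minority condenses into a spherical cap. The asymmetry between the wells comes from a topological lower bound on the kinetic term.
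\end{abstract}

\section{Introduction and conclusions}

The fuzzy sphere replaces functions on the sphere by $N\times N$ matrices and keeps the rotation group intact \cite{Mad}. The simplest interacting theory on it is the hermitian matrix model
\begin{equation}\label{action}
S=\Tr\Big[\frac12\sum_a M[L_a,[L_a,M]]+\frac r2M^2+\frac g4M^4\Big],
\end{equation}
where the $L_a$ generate the $N$-dimensional irreducible representation of $SU(2)$. For $r<0$ the potential has two wells. Three phases have been reported in simulations \cite{Martin,numer,KO}: a disordered phase, a uniformly ordered phase with the eigenvalues in one well, and a non-uniform phase with the eigenvalues shared equally. The last is the counterpart of the striped phase of \cite{GS}. The boundary between the two ordered phases, known as the second transition, is hard to measure because of long-lived metastable states.

Analytic work has relied on approximations to the effective action of the eigenvalues \cite{eff}. Polychronakos \cite{P} found its dependence on the second moment near semicircular distributions and used it to study the first transition. He left the second transition open, noting that it requires the free energy as a function of the fraction of eigenvalues in each well. He also proposed that the more likely route to symmetry breaking is a state in which both wells are occupied, by different fractions. Later studies of asymmetric solutions used the second moment approximation and obtained the three-phase diagram \cite{Tek}. To our knowledge the proposal has not been settled for the action \eqref{action} in any large-$N$ limit where ordering occurs.

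In this paper we prove that partial filling does occur. We put $r=-m^2N^2/2$ and let $N\to\infty$ at fixed $m>0$ and fixed $\beta=|r|/g$. Thus $g$ is of order $N^2$, whereas it is of order $N^3$ in the planar scaling of \cite{P}. Define
\begin{equation}\label{gc}
J=(1+m^2)\ln(1+m^2)-m^2\ln m^2,\qquad g_c=\frac{2|r|}{J},
\end{equation}
so that $g_c/g=2\beta/J$, and let $\alpha\le\frac12$ be the fraction of eigenvalues in the less occupied well. There are three results.
\begin{enumerate}
\item For every $m>0$ and all sufficiently large $g/N^2$, the free energy is $2\beta\alpha-J\alpha(1-\alpha)$ and the equilibrium filling obeys
\begin{equation}\label{law}
1-2\alpha=\frac{g_c}{g}.
\end{equation}
The symmetry $M\to-M$ is therefore broken however large $g/N^2$ is.
\item For $m\ge8$ there is uniform order ($\alpha=0$) if and only if $g\le g_c$. The law \eqref{law} holds just above $g_c$, and the transition is of second order.
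\item As $m\to\infty$ with $J-2\beta>0$ fixed, the free energy tends to an elementary function of $\alpha$. The minority forms a spherical cap, which grows continuously into a hemisphere.
\end{enumerate}

The mechanism is as follows. Matrices with a given number of eigenvalues in each well form a Grassmannian, whose entropy competes with the kinetic energy, as Martin observed \cite{Martin}. The entropy is largest when the minority is spread evenly over the sphere. We show that an even spread costs a kinetic energy proportional to the \emph{smaller} of the two fractions. This cost has a cusp at equal filling, while the entropy is smooth there, so equal filling is unstable. The two broken states are a gas of solitons and a gas of holes, distinguished by an integer index. The main difficulty is that solitons on the sphere attract. We must bound the energy gained by clustering, on all scales at once, by the entropy lost.

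Several ingredients have precedents. Projections onto spans of coherent states are the noncommutative solitons of \cite{GMS}, where a Bogomolny bound is proved on the plane. Their attraction on the sphere and the rotationally invariant solitons are treated in \cite{SV}. The bilocal form of one-loop terms is familiar from \cite{St}. Our index is a version of the Bott index \cite{HL}, and a related bound for periodic subbands of a flat Landau level appears in \cite{Kel}. The new steps are a proof that one loop is exact in our scaling, and the clustering bound, which comes from a differential inequality on the space of conformal boosts.

Section 2 derives the effective action. Section 3 proves the bounds on the kinetic term. Section 4 combines them into the three theorems, and ends with a comparison with earlier work and a list of what remains open.

\section{The effective action for the filling profile}

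\subsection{The action and its scaling}

We write $\|\cdot\|$ for the operator norm, $\la A,B\ra=\Tr A^*B$ and $\|A\|_2^2=\la A,A\ra$. Put
\[
X_a=\frac{2L_a}N,\qquad K=\frac14\sum_a[X_a,[X_a,\cdot\,]].
\]
The eigenvalues of $K$ are $\ell(\ell+1)/N^2$, $0\le\ell<N$, with multiplicity $2\ell+1$. With $M=\sqrt\beta\,\Sigma$ the action is, up to a constant, $N^2\beta H(\Sigma)$, where
\begin{equation}
H(\Sigma)=\frac12\la\Sigma,K\Sigma\ra+\frac{m^2}8\|\Sigma^2-1\|_2^2 .
\end{equation}
Let $P$ be the projection onto the negative spectral subspace of $\Sigma$, and let $s=1-2P$. Comparing eigenvalues gives
\begin{equation}\label{near}
\|\Sigma-s\|_2\le\|\Sigma^2-1\|_2 .
\end{equation}

Normalize Lebesgue measure by $\int e^{-N^2\beta\|\Sigma\|_2^2/2}d\Sigma=1$, and let $Z(\mathcal A)=\int_{\mathcal A}e^{-N^2\beta H}d\Sigma$. If $Z_k$ is the integral over matrices with $k$ negative eigenvalues, the free energy at fixed filling is
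\begin{equation}
F_N(k)=-N^{-2}\ln(Z_k/Z_0)=F_N(N-k).
\end{equation}
In this section $\beta$ may depend on $N$, subject to $N^{-1+\epsilon}\le\beta\le1/\epsilon$ for some fixed $0<\epsilon<1$.

\subsection{Large-$N$ profiles and the one-loop determinant}

To avoid repeated passage to subsequences, limits in $N$ in the proofs are taken along a free ultrafilter. The ultrafilter is arbitrary, so the theorems of section 4 hold for ordinary limits.

The unit sphere carries its uniform probability measure, and $|x\ra$ is the coherent state at $x$. For a polynomial $f$ on the sphere, $f(X)$ is defined up to $O(1/N)$ in operator norm, since $[X_a,X_b]=O(1/N)$ and $\sum X_a^2=1-N^{-2}$. We use the standard fact \cite{BMS} that
\[
N\int f(x)\,|x\ra\la x|\,dx=f(X)+O(1/N).
\]
The \emph{profile} of a sequence of projections $P$ is the weak limit $n$ of the functions $\la x|P|x\ra$. Thus
\[
0\le n\le1,\qquad \lim N^{-1}\Tr Pf(X)=\int nf,\qquad \alpha:=\int n=\lim N^{-1}\Tr P .
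\]

Let $\kappa(x,y)=|x-y|^2/4$, which is uniformly distributed on $[0,1]$ for fixed $x$. Note that $J=\int_0^1\ln(1+m^2/\kappa)\,d\kappa$. Define
\begin{equation}
W(n)=\iint n(x)(1-n(y))\ln\Big(1+\frac{m^2}\kappa\Big),\qquad
D(n)=\sum_{\ell\ge1}\frac{\|n_\ell\|_{L^2}^2}{\ell(\ell+1)},
\end{equation}
where $n_\ell$ is the component of $n$ of angular momentum $\ell$. The functional $D$ is the Coulomb energy of $n-\alpha$, with kernel $-\ln\kappa$. It is weakly continuous and vanishes only on constants. We have
\[
\ln\Big(1+\frac{m^2}\kappa\Big)=\ln(1+m^2)+\sum_{j\ge1}\big(1-(1+m^2)^{-j}\big)\frac{(1-\kappa)^j}j ,
\]
and each power of $1-\kappa=(1+x\cdot y)/2$ is a positive definite kernel. Comparison with the series for $-\ln\kappa$ gives
\begin{equation}\label{WD}
\gamma D(n)\le J\alpha(1-\alpha)-W(n)\le D(n),\qquad\gamma=\frac{m^2}{1+m^2}.
\end{equation}

Fluctuations are governed by the operator
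\[
\cH\xi=K\xi+m^2(P\xi P+P^\perp\xi P^\perp),\qquad P^\perp=1-P.
\]
Put $c_*=\frac12\int_0^1\ln(\kappa+m^2)\,d\kappa$.

\begin{lemma}\label{det}
If $\la P,KP\ra=o(N)$ and $P$ has profile $n$, then
\[
\lim\frac{\ln\det\cH}{2N^2}=\lim_{\delta\downarrow0}\lim\frac{\ln\det(\cH+\delta)}{2N^2}=c_*-W(n).
\]
\end{lemma}

\begin{proof}
The map $\xi\mapsto A\xi B$ has trace $\Tr A\,\Tr B$. Hence each moment of the spectral distribution of $\cH$ is a sum of products of two normalized traces of words in $P$ and the $X_a$. By hypothesis the letters can be reordered at a cost $o(1)$. The limiting distribution is therefore that of $\kappa(x,y)+m^2\chi$. Here $x,y$ are independent uniform points, marked independently with probabilities $n(x),n(y)$, and $\chi$ is $1$ if their marks agree and $0$ otherwise. This gives the second equality.

The identity matrix is an eigenvector of $\cH$ with eigenvalue $m^2$, and $\cH\ge K$ on traceless matrices. So
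\[
0\le\ln\frac{\det(\cH+\delta)}{\det\cH}\le\ln\Big(1+\frac\delta{m^2}\Big)+\sum_{\ell=1}^{N-1}(2\ell+1)\ln\Big(1+\frac{\delta N^2}{\ell(\ell+1)}\Big).
\]
Divided by $N^2$, the right side tends to $\int_0^1\ln(1+\delta/\kappa)\,d\kappa$, which vanishes as $\delta\to0$.
\end{proof}

\subsection{Exactness of the one-loop action}

A \emph{configuration} is a sequence $\Sigma$ for which $\beta H(\Sigma)$ is bounded. Its profile is that of $P$. By \eqref{near}, $\la P,KP\ra=O(1/\beta)$, so Lemma \ref{det} applies. Its effective action is
\begin{equation}
I(\Sigma)=\lim\beta H(\Sigma)-W(n).
\end{equation}

\begin{prop}\label{loop}
(a) Let $\mathcal A_N$ be measurable sets for which $f=-\lim N^{-2}\ln(Z(\mathcal A_N)/Z_0)<\infty$. Then there is a configuration $\Sigma$ with $I(\Sigma)\le f$ that has the same profile as some sequence of elements of $\mathcal A_N$.

(b) If a configuration $\Sigma$ has $k$ negative eigenvalues, and none in a fixed neighbourhood of zero, then $\lim F_N(k)\le I(\Sigma)$.
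\end{prop}

\begin{proof}
We first prove both parts with $e^{-c_*N^2}$ in place of $Z_0$. Applied to $k=0$ and $\Sigma=1$, they then give $Z_0=e^{-(c_*+o(1))N^2}$, and the proposition follows.

\emph{Large actions.} We have $\int e^{-N^2\beta H/2}d\Sigma\le e^{CN^2}$. Indeed, the kinetic term bounds the integral over traceless modes by a Gaussian determinant of size $e^{O(N^2)}$. The remaining mode $t=\Tr\Sigma/\sqrt N$ contributes at most a power of $N$, because $\|\Sigma^2-1\|_2^2\ge(t^2-N)_+^2/N$. Consequently
\begin{equation}\label{tight}
Z(\{\beta H>C_0\})\le e^{(C-C_0/2)N^2},
\end{equation}
and in (a) we may assume that $\beta H\le C_0$ on $\mathcal A_N$.

\emph{A cover.} Let $a=\epsilon/8$, and split $\Sigma\in\mathcal A_N$ into three parts. The first consists of the modes $\ell<N^{1-a}$, which span a space of dimension $O(N^{2-2a})$. The remainder $\Sigma'$ has $\|\Sigma'\|_2^2\le CN^{2a}/\beta$. The second part is the spectral part of $\Sigma'$ with eigenvalues of modulus above $N^{-2a}$. Its rank is at most $CN^{6a}/\beta\le CN^{1-2a}$. The third part has operator norm at most $N^{-2a}$.

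All norms are bounded by a power of $N$. So the first two parts can be approximated within $1/N$ in $\|\cdot\|_2$ by nets with $\exp O(N^{2-2a}\ln N)$ elements. Two matrices with the same approximants differ by an element of the convex set
\[
\mathcal C=\{\xi:\ \|\xi\|\le CN^{-2a},\ \|\xi\|_2\le CN^a\beta^{-1/2}\}.
\]
Thus $\mathcal A_N$ is covered by $e^{o(N^2)}$ sets $\Sigma^0+\mathcal C$ with $\Sigma^0\in\mathcal A_N$.

\emph{Quadratic approximation.} Let $P$ and $s$ belong to $\Sigma^0$, and put
\[
q(\xi)=\frac12\la\Sigma^0+\xi,K(\Sigma^0+\xi)\ra+\frac{m^2}8\|(\Sigma^0)^2-1+s\xi+\xi s\|_2^2 .
\]
This is a convex quadratic polynomial with Hessian $\cH$. By the triangle inequality and \eqref{near}, for $\xi\in\mathcal C$,
\begin{equation}\label{quad}
\Big|\sqrt{\beta H(\Sigma^0+\xi)}-\sqrt{\beta q(\xi)}\Big|\le C\sqrt\beta\,\|\xi\|\big(\|\xi\|_2+\|\Sigma^0-s\|_2\big)\le CN^{-a}.
\end{equation}
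So $\beta H$ and $\beta q$ differ by $o(1)$ wherever either is bounded.

\emph{Proof of (a).} Take the set of the cover that contributes most, and let $\xi_*$ minimize $q$ on $\mathcal C$. Convexity gives $q(\xi)\ge q(\xi_*)+\frac12\la\xi-\xi_*,\cH(\xi-\xi_*)\ra$ on $\mathcal C$. Hence
\[
Z(\mathcal A_N)\le e^{o(N^2)}e^{-N^2\beta q(\xi_*)}(\det\cH)^{-1/2}.
\]
Since $q(\xi_*)\le q(0)$, the sequence $\Sigma=\Sigma^0+\xi_*$ is a configuration, and $\beta H(\Sigma)=\beta q(\xi_*)+o(1)$. By \eqref{near} its projection differs from $P$ by $o(\sqrt N)$ in $\|\cdot\|_2$, so the profiles agree. Now apply Lemma \ref{det}.

\emph{Proof of (b).} Take $\Sigma^0=\Sigma$ and $\delta>0$. Let $\xi$ be centred Gaussian with inverse covariance $N^2\beta(\cH+\delta)$. Adding an independent Gaussian matrix turns it into a GUE matrix of covariance $(N^2\beta\delta)^{-1}$. By the inequalities of Jensen and Markov, the set $\{\|\xi\|\le C_\delta(N\beta)^{-1/2}\}$ has probability at least $\frac12$ for a suitable $C_\delta$. For large $N$ this set lies in $\mathcal C$. On it $\beta q$ is bounded and $\Sigma+\xi$ has $k$ negative eigenvalues. It is symmetric, so dropping the linear term of $q$ can only decrease the integral. Thus
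\[
Z_k\ge e^{-N^2(\beta H(\Sigma)+o(1))}\det(\cH+\delta)^{-1/2}.
\]
Let $N\to\infty$ and then $\delta\to0$.
\end{proof}

\section{Topological bounds on the kinetic term}

Throughout this section $P$ is a sequence of projections, of rank $k$ and profile $n$, for which $\la P,KP\ra$ is bounded. No constant in the final bounds depends on $P$.

\subsection{The Bott projection and solitons}

We write $P$ also for $P\otimes1$ on $\mathbb C^N\otimes\mathbb C^2$, and $\Tr_2$ for the partial trace over $\mathbb C^2$. Let
\[
\Pi=\frac12\Big(U_0+\sum_aU_a\sigma_a\Big)
\]
be any orthogonal projection on this space, the $\sigma_a$ being the Pauli matrices. From $\Tr_2\Pi^2=\Tr_2\Pi$ we get $\sum_aU_a^2=1-(U_0-1)^2\le1$. Put
\[
A=P^\perp\Pi P,\qquad B=A^*A,\qquad B'=AA^*.
\]
Let $c_i$ be the $2k$ eigenvalues of $P\Pi P$ on the range of $P$, ordered so that $d_i=\min(c_i,1-c_i)$ decreases. The eigenvalues of $B$ are $c_i(1-c_i)=d_i-d_i^2$. Define
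\[
h_N=\sum c_i-k=\Tr P(U_0-1),\qquad \iota_N=\#\{i:c_i>\tfrac12\}-k .
\]
Rounding each $c_i$ to the nearest integer gives
\begin{equation}\label{index}
|h_N-\iota_N|\le\sum d_i=\Tr B+\sum d_i^2 .
\end{equation}
Let $t=\operatorname{dist}(h_N,\mathbb Z)$, $d=\sum d_i$ and $\bar d=\min(d,\frac12)$. Then $\bar d\ge\max(t,d_1)$, and
\begin{equation}\label{bog}
\begin{split}
\Tr B\ge d(1-d_1)&=\bar d(1-\bar d)+(d-\bar d)(1-\bar d)+d(\bar d-d_1)\\
&\ge t(1-t)+t\sum_{i\ge2}d_i .
\end{split}
\end{equation}

The basic example is the projection onto total spin $N/2$,
\[
\Pi_o=\tfrac12(1+N^{-1}+X\cdot\sigma),
\]
for which $h_N=k/N$ and $\Tr B=\la P,KP\ra$.

\begin{lemma}\label{trial}
Let $k/N\to\alpha\le\frac12$.

(a) There are projections of rank $k$ with $\la P,KP\ra\le k/N$ and constant profile.

(b) There are projections of rank $k$ with $\la P,KP\ra=k(N-k)/N^2$ whose profile is the indicator of a spherical cap.

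(c) If $\lim\la P,KP\ra\le\alpha(1-\alpha)+\varepsilon$ with $0<\varepsilon\le\alpha$, then $|\int n(x)\,x|^2\ge\alpha^2(1-\alpha)^2-C\sqrt{\varepsilon/\alpha}$.
\end{lemma}

\begin{proof}
(a) Let $P$ project onto the span of the coherent states at $k$ independent uniform points. These states are almost surely linearly independent. The product of each with the spin-$\frac12$ coherent state at the same point has total spin $N/2$. So $k$ of the $c_i$ equal $1$ and the others sum to $k/N$, which gives $\Tr B\le k/N$.

By Schur's lemma the mean of $P$ is $k/N$ times the identity. Moving one point changes $P$ by a difference of two rank one projections. By the Efron--Stein inequality, $N^{-1}\Tr Pf(X)$ has variance $O(1/N)$. Using a countable dense family of polynomials $f$, we can therefore choose a realization with constant profile.

(b) Take the top $k$ eigenvectors of $L_3$.

(c) Take $\Pi=\Pi_o$. Let $\varrho,\varrho'$ be the partial traces of $A^*A$ and $AA^*$ over $\mathbb C^N$, and let $v_a=N^{-1}\Tr PX_a$. The relation $[X_a,X_b]=2i\epsilon_{abc}X_c/N$ gives
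\[
\varrho=\tfrac12(\Tr B-v\cdot\sigma),\quad\varrho'=\tfrac12(\Tr B+v\cdot\sigma),\quad
2\Tr\varrho\varrho'=(\Tr B)^2-|v|^2 .
\]
For any operator $A$ of rank one, expansion in components gives $\Tr\varrho\varrho'=\|A\|_2^2\|\Tr_2A\|_2^2$. Both sides are Lipschitz in $\|\cdot\|_2$ on bounded sets, uniformly in $N$. Our $A$ has $\Tr_2A=0$, and by \eqref{bog} it is within $\sqrt{\varepsilon/\alpha}+o(1)$ of rank one. Hence $(\Tr B)^2-|v|^2\le C\sqrt{\varepsilon/\alpha}+o(1)$. Finally, $\lim\Tr B\ge\alpha(1-\alpha)$ by \eqref{bog}.
\end{proof}

We call the state in (a) the soliton gas. Its energy bound $\alpha$ exceeds the minimum $\alpha(1-\alpha)$, which the cap attains. To see that the excess is unavoidable for an even profile, we apply \eqref{index} at every position and scale.

\subsection{Conformal boosts}

Let $p$ be the point of hyperbolic space $\mathbb H^3$ at distance $R$ from the origin $o$ in the direction $e$. Put
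\[
w_p(x)=\frac1{\cosh R-e\cdot x\sinh R},\qquad
u_p(x)=w_p(x)\big[x+\big((\cosh R-1)\,e\cdot x-\sinh R\big)e\big].
\]
The map $u_p$ is a M\"obius transformation of the sphere, with $|u_p(x)-u_p(y)|^2=4\kappa\,w_p(x)w_p(y)$, and $w_p^2$ is the Poisson kernel. The harmonic extension of the profile,
\[
h(p)=\int n\,w_p^2 ,
\]
satisfies $0\le h\le1$, $h(o)=\alpha$ and $|\nabla h|\le2h$.

We define a projection $\Pi_p$ for $e=e_3$, and obtain other directions by rotation. Let $|1\ra,\dots,|N\ra$ be the eigenvectors of $L_3$ in increasing order. The range of $\Pi_p$ is spanned by the orthonormal vectors
\[
\sqrt{\tau(i/N)}\;|i,\uparrow\ra+\sqrt{1-\tau(i/N)}\;|i+1,\downarrow\ra\quad(0\le i\le N),\qquad
\tau(t)=\frac{e^{-R}t}{e^{-R}t+e^R(1-t)} .
\]
For $R=0$ this is $\Pi_o$. At $x_3=2t-1$ we have $\tau'=w_p^2$, $2\tau-1=u_{p,3}$ and $\sqrt{\tau(1-\tau)}=w_p\sqrt{t(1-t)}$. The matrix $U_0$ is diagonal, with entries $1+\tau(i/N)-\tau((i-1)/N)$. Therefore, in operator norm,
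\begin{equation}\label{U}
U_0=1+N^{-1}w_p(X)^2+O(N^{-2}),\qquad U_a=u_{p,a}(X)+O(N^{-1}),
\end{equation}
where $w_p(X)=(\cosh R-e\cdot X\sinh R)^{-1}$. In particular $h_N\to h(p)$.

To compute $\Tr B$, consider the Hilbert space of matrix sequences bounded in $\|\cdot\|_2$, modulo null sequences. Left and right multiplication by the $X_a$ act on it as commuting coordinates $(x,y)$ on $S^2\times S^2$, and $K$ acts as $\kappa$. We write $|\xi|^2$ for the spectral measure of a vector $\xi$. An error $O(1/N)$ in operator norm is a null sequence. Hence $\partial f=[f(X),P]$ is a well defined vector when $f$ is a polynomial in the coordinates and $w_p$, and
\[
\partial(fg)=f(x)\partial g+g(y)\partial f .
\]
Define the finite measure $\nu=\frac14\sum_a|\partial x_a|^2$. We claim that
\begin{equation}\label{cov}
\frac14\sum_a|\partial u_{p,a}|^2=w_p(x)w_p(y)\,\nu .
\end{equation}
Write $u=u_p$ and $V=1/w_p$. The Leibniz rule gives
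\[
V(x)\partial u=\partial(Vu)-u(y)\partial V,\qquad V(y)\partial u=\partial(Vu)-u(x)\partial V .
\]
From $|u|^2=1$ we get $(u(x)+u(y))\cdot\partial u=0$, and so $(u(x)+u(y))\cdot\partial(Vu)=(1+u(x)\cdot u(y))\partial V$. Pairing the two displayed equations and taking real parts now gives
\[
V(x)V(y)\sum_a|\partial u_a|^2=\sum_a|\partial(Vu_a)|^2-|\partial V|^2 .
\]
The right side equals $4\nu$, because $(V,Vu)$ is a Lorentz transform of $(1,x)$. This proves \eqref{cov}.

We can now define two smooth functions on $\mathbb H^3$:
\begin{equation}\label{EQ}
\begin{split}
E(p)&=\lim\Tr B=\int w_p(x)w_p(y)\,d\nu,\\
Q(p)&=\frac1{16}\lim\sum_{a,b}\|[U_a,[U_b,P]]\|_2^2=\int\kappa\,w_p(x)^2w_p(y)^2\,d\nu .
\end{split}
\end{equation}
As a function of $p$, $-\ln w_p(x)$ is a Busemann function, with unit gradient and Laplacian $2$. The gradients for $x$ and $y$ differ by a vector of length $|u_p(x)-u_p(y)|$. It follows that
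\begin{equation}\label{lap}
\Delta E=-4Q,\qquad Q(p')\ge e^{-4\operatorname{dist}(p,p')}Q(p).
\end{equation}

\begin{lemma}\label{local}
On all of $\mathbb H^3$,
\begin{equation}\label{rough}
E\ge h(1-h),\qquad E\ge\min(h,1-h)-4Q .
\end{equation}
On the open set $\cO=\{Q<1/32\}$ there is a locally constant integer function $\iota$ such that, with an absolute constant $C$,
\begin{equation}\label{sharp}
E\ge|h-\iota|-\tfrac12Q-CQ^{5/4}.
\end{equation}
\end{lemma}

\begin{proof}
The first inequality is \eqref{bog}. Fix $p$ and put $b=\|B\|_2=\|B'\|_2$. We omit errors that vanish as $N\to\infty$.

The diagonal blocks of $\frac14\sum_a[U_a,[U_a,P]]$ with respect to $P$ are $\Tr_2B$ and $-\Tr_2B'$. This matrix represents the vector $\frac14(u(x)-u(y))\cdot\partial u$, whose squared norm is at most $Q$ by the Cauchy--Schwarz inequality. The identity $B+\sum_a\sigma_aB\sigma_a=2\Tr_2B$ gives
\[
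2\|\Tr_2B\|_2^2=b^2+Y(B),\qquad Y(B)=\sum_a\Tr B\sigma_aB\sigma_a\ge0 .
\]
Consequently
\begin{equation}\label{bY}
b^2+\tfrac12Y(B)+\tfrac12Y(B')\le Q .
\end{equation}
In particular $b^2\le Q$. Since $d_i\le2c_i(1-c_i)$, the second inequality in \eqref{rough} follows from \eqref{index}.

To reach the coefficient $\frac12$, which will be essential, we bound $Y$ from below. On the range of $P$ let $T=2P\Pi P-1$, $T_a=PU_aP$ and $Z_a=TT_a$. Then $T$ commutes with $B$, $T^2=1-4B$, and $T=\sum T_a\sigma_a+O(1/N)$. Both $\sum Z_aZ_a^*$ and $\sum Z_a^*Z_a$ are at most $1$, so $\sum\Tr BZ_aBZ_a^*\le b^2$. Moving $T_a$ past $B$ gives
\[
\operatorname{Re}\sum_a\Tr B\sigma_aBZ_a^*\ge\Tr B^2T^2-b\sum_a\|[B,T_a]\|_2 .
\]
Expanding $0\le\sum_a\Tr B(\sigma_a-Z_a)B(\sigma_a-Z_a)^*$, we obtain
\[
Y(B)\ge b^2-8b^3-2b\sum_a\|[B,T_a]\|_2 .
\]
Now $[B,T_a]=P[U_a,[\Pi,P]^2]P$ and $\|[\Pi,P]\|\le b^{1/2}$. By \eqref{EQ}, $\|[B,T_a]\|_2\le Cb^{1/2}Q^{1/2}$. So $Y(B)\ge b^2-CQ^{5/4}$ on $\cO$. Exchanging $P$ and $P^\perp$ gives the same for $B'$, and \eqref{bY} improves to $b^2\le\frac12Q+CQ^{5/4}$. Finally $d_i=c_i(1-c_i)+d_i^2\le(1+4b)c_i(1-c_i)$, so
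\[
\sum d_i^2\le\tfrac12Q+CQ^{5/4}.
\]
By \eqref{index} the integers $\iota_N$ are bounded, and \eqref{sharp} holds with $\iota=\lim\iota_N$.

On $\cO$ we have $\lim\|B\|<\frac14$, so the $c_i$ stay a fixed distance from $\frac12$. By \eqref{U}, $\lim\|\Pi_p-\Pi_{p'}\|$ tends to zero as $p'\to p$. Hence $\iota$ is locally constant.
\end{proof}

\subsection{The energy gained by clustering}

Let $\bar E(R)$ be the mean of $E$ over the sphere of radius $R$ about $o$. We shall bound it in terms of $D(n)$, and first record two facts about $h$.

Write $h=\sum_\ell\phi_\ell(R)n_\ell(e)$. In the variable $\zeta=\coth R$, for $\ell\ge1$,
\[
(\zeta^2-1)\phi_\ell''=\ell(\ell+1)\phi_\ell,\qquad\phi_\ell|_{\zeta=1}=1,\qquad\phi_\ell|_{\zeta=\infty}=0 .
\]
The function $\zeta^{-\ell}$ is a supersolution, so $0\le\phi_\ell\le\zeta^{-\ell}\le R^\ell$. Averaging the first inequality in \eqref{rough} gives
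\begin{equation}\label{easy}
\bar E(R)\ge\alpha(1-\alpha)-2R^2D(n)\qquad(R^2\le\tfrac13).
\end{equation}

The Green function of $8-\Delta$ is $G=e^{-3R}/(4\pi\sinh R)$, where $R$ is the distance. The second fact is
\begin{equation}\label{GD}
\int G(o,p)\,(h(p)-\alpha)^2\,dp\le D(n).
\end{equation}
Indeed, the coefficient of $\|n_\ell\|^2_{L^2}$ on the left is $\int_0^\infty e^{-3R}\sinh R\;\phi_\ell^2\,dR$. For $\ell=1$ it is at most $\frac18$. For $\ell\ge2$ it is at most $\frac18\int_1^\infty\phi_\ell\,d\zeta$. Integrating the differential equation by parts gives $\int_1^\infty\phi_\ell\,d\zeta=2/(\ell(\ell+1)-2)$. (The term $(\zeta^2-1)\phi_\ell'$ vanishes at both ends, by convexity and the bound $\phi_\ell\le\zeta^{-\ell}$.) In every case the coefficient is at most $1/(\ell(\ell+1))$.

The central estimate is the following.

\begin{prop}\label{main}
For every $R>0$ there is a constant $C_R$ such that, whenever $0<\alpha\le\frac12$,
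\begin{equation}\label{hard}
\bar E(R)\ge\alpha-\frac{C_R}{\ln(1/\alpha)}\,D(n).
\end{equation}
\end{prop}

\begin{proof}
Balls $\mathcal B(p,\rho)$ are closed. Green's formula and \eqref{lap} give an absolute constant $a_1>0$ such that
\begin{equation}\label{g1}
E(p)\ge\min_{\mathcal B(p,1)}E+a_1Q(p).
\end{equation}
They also give a constant $a_2=a_2(R)>0$ such that
\begin{equation}\label{g2}
\bar E(R)\ge\bar E(R+1)+a_2\quad\text{unless }\mathcal B(o,R)\subset\cO .
\end{equation}
Fix $\eta>0$ with $3\eta\le a_2$ and $5\eta<\min(a_1/32,z_0)$, where $z_0\le\frac12$ is the absolute constant of Step 2. The function
\[
\Phi(p)=\int_{|h(p')-\alpha|>\eta}G(p,p')\,dp'
\]
is continuous and bounded, and $\Delta\Phi\le8\Phi$ in the sense of distributions.

\emph{Step 1. There is $\delta=\delta(R)>0$ such that $\Phi(p)\le\delta$ implies}
\begin{equation}\label{flat}
|h-\alpha|\le2\eta,\qquad E\ge\alpha-3\eta\qquad\text{on }\mathcal B(p,R+1).
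\end{equation}
Choose $L$ with $\sqrt2\sinh L/\sinh(\sqrt2L)\le\eta$. Since $|\nabla h|\le2$, a point with $|h-\alpha|>2\eta$ is the centre of a ball of radius $\eta/2$ on which $|h-\alpha|>\eta$. So for small $\delta$ there is no such point in $\mathcal B(p,R+1+L)$. On this ball $\min(h,1-h)\ge\alpha-2\eta$. By \eqref{lap} and \eqref{rough}, the function $f=\alpha-2\eta-E$ satisfies $\Delta f\ge f$ and $f\le1$ there. Comparison with the radial solution of $\Delta f=f$ on balls of radius $L$ gives $f\le\eta$ on $\mathcal B(p,R+1)$.

\emph{Step 2. We have $\bar E(R)\ge\alpha-C\Phi(o)$, with $C$ depending only on $R$.}
Since $E\ge0$, we may assume $\Phi(o)\le\delta$. If $\mathcal B(o,R)\not\subset\cO$, then \eqref{g2} and \eqref{flat} give $\bar E(R)\ge\alpha$.

Otherwise let $\cO_0$ be the component of $\cO$ containing this ball. The index $\iota$ is constant on it. Put $\tilde h=h$ if $\iota\le0$, and $\tilde h=2\alpha-h$ if $\iota\ge1$. In both cases $\tilde h$ is harmonic, $\tilde h(o)=\alpha$, and $\tilde h\le|h-\iota|$. Consider the deficit $z=\tilde h-E\le1$.

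On $\cO_0$, \eqref{sharp} says that $z\le\frac12Q+CQ^{5/4}$. Where $z>0$, separating the cases $Q\ge2z$ and $Q<2z$ gives
\[
\Delta z=4Q\ge8z(1-C'z^{1/4}).
\]
The function $\psi=z+z^{9/8}$ is convex and increasing in $z$, so
\[
\Delta\psi\ge8z\big(1+\tfrac98z^{1/8}\big)(1-C'z^{1/4})\ge8\psi\qquad\text{for }0<z\le z_0 .
\]
This fixes $z_0$. By \eqref{g1} and \eqref{flat},
\begin{equation}\label{zQ}
z\le5\eta-a_1Q\qquad\text{wherever }\Phi\le\delta .
\end{equation}

Let $\mathcal U=\{p\in\cO_0:z>0,\ \Phi<\delta\}$. On its closure, \eqref{zQ} gives $z\le z_0$ and $Q<1/32$. Its boundary therefore lies inside $\cO_0$, and at each boundary point $z=0$ or $\Phi=\delta$. In either case $\psi\le\Phi/\delta$. Thus $\psi-\Phi/\delta$ is a bounded subsolution of $\Delta-8$ on $\mathcal U$ with nonpositive boundary values. It is nonpositive by the maximum principle. (If $\mathcal U$ is unbounded, first subtract a small multiple of the growing radial solution.)

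It follows that $z\le\Phi/\delta$ on $\mathcal U$, and this is obvious on the rest of $\cO_0$. We average over the sphere of radius $R$ and use $\Delta\Phi\le8\Phi$ to get
\[
\alpha-\bar E(R)\le\frac{\sinh3R}{3\sinh R}\,\frac{\Phi(o)}\delta .
\]

\emph{Step 3. We have $\Phi(o)\le CD(n)/\ln(1/\alpha)$, with $C$ depending only on $R$.}
By \eqref{GD}, $\Phi(o)\le\eta^{-2}D(n)$. This suffices if $\alpha\ge\eta^2/30$. For smaller $\alpha$, let $\Theta$ be the convex $C^1$ function which vanishes on $[0,2\alpha]$, is affine on $[\eta,1]$, and in between equals
\[
\Theta(t)=t^2\ln(t/2\alpha)-t(t-2\alpha).
\]
Then $4t^2\Theta''-8\Theta\le12t^2$ on $(2\alpha,\eta)$, and $\Theta(\eta)\ge\frac12\eta^2\ln(1/\alpha)$. The function $\Theta(h)$ and its Laplacian $\Theta''(h)|\nabla h|^2$ are bounded, so
\[
0=\Theta(h(o))=\int G(o,p)\,(8-\Delta)\Theta(h)\,dp .
\]
Using $|\nabla h|\le2h$ and \eqref{GD}, we find
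\[
8\Theta(\eta)\int_{h>\eta}G\le12\int_{h>2\alpha}G\,h^2\le48D(n).
\]
Since $\alpha<\eta$, we have $\Phi(o)\le\int_{h>\eta}G$. This completes the proof.
\end{proof}

\section{Free energy and large-$N$ phase transitions}

\subsection{The lower bound on the effective action}

From now on $\beta$ is fixed unless stated otherwise, so section 3 applies to the projection $P$ of any configuration $\Sigma$. By \eqref{near}, $H\ge\frac12\la\Sigma,K\Sigma\ra+\frac{m^2}8\|\Sigma-s\|_2^2$. We minimize the right side over $\Sigma$ at fixed $s$. Since $K$ commutes with each $[X_a,\cdot\,]$, the result is
\begin{equation}\label{relax}
\lim H(\Sigma)\ge2\lim\Big\la P,\frac K{1+4K/m^2}P\Big\ra=2\int\frac{d\nu}{1+4\kappa/m^2}.
\end{equation}
On the other hand, a Feynman parameter shows that the mean of $w_p(x)w_p(y)$ over the sphere of radius $R$ is
\[
\chi_R(\kappa)=\int_0^1\frac{dt}{1+4t(1-t)\kappa\sinh^2R}.
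\]
Its reciprocal is a harmonic mean of affine functions of $\kappa$, and so is concave. It equals $1$ at $\kappa=0$, and $\sinh(2R)/2R\ge1+\frac23R^2$ at $\kappa=1$. Hence $\chi_R\le(1+\frac23R^2\kappa)^{-1}$. Together with \eqref{WD} this gives
\begin{equation}\label{master}
I(\Sigma)\ge2\beta\bar E(R)-J\alpha(1-\alpha)+\gamma D(n),\qquad R=\frac{\sqrt6}m .
\end{equation}

For $M$ distributed with weight $e^{-S}$, let $\alpha_N=\min(k,N-k)/N$ be the minority fraction. Let $n_M(x)=\la x|P|x\ra$, where $P$ is taken for whichever of $\pm M$ has $k\le N/2$. By \eqref{near} and \eqref{tight} the eigenvalue distribution concentrates at the wells $\pm\sqrt\beta$. In particular $N^{-1}|\Tr M|-\sqrt\beta(1-2\alpha_N)\to0$ in probability.

Statements about the equilibrium follow from Proposition \ref{loop} in one way. Suppose a trial state attains a value $I_0$, and every configuration with $\alpha\le\frac12$ and profile outside a weakly open set $\mathcal V$ has $I>I_0$. Applying (a) to the event $\{k\le N/2,\ n_M\notin\mathcal V\}$ and (b) to the trial state shows that $n_M\in\mathcal V$ with probability tending to one.

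\subsection{The partially filled phase}

Put $\beta_m=\min(\gamma/(4C_R),J/2)$. If $0<\alpha\le\frac12$ and $\beta\le\beta_m\ln(1/\alpha)$, then \eqref{hard} and \eqref{master} give
\begin{equation}\label{gas}
I(\Sigma)\ge2\beta\alpha-J\alpha(1-\alpha)+\frac\gamma2D(n).
\end{equation}
This also holds, trivially, for $\alpha=0$. The soliton gas of Lemma \ref{trial}(a), with $\Sigma=1-2P$ and $H=2\la P,KP\ra$, attains the bound with $D=0$. For $2\beta<J$ the right side has a unique minimum, at the constant profile $\alpha=\frac12(1-2\beta/J)$, where it equals $-\frac J4(1-2\beta/J)^2$. Proposition \ref{loop} now gives the first theorem.

\begin{theorem}\label{T1}
For every $m>0$ there is $\beta_m>0$ with the following properties. If $0<\alpha\le\frac12$, $0<\beta\le\beta_m\ln(1/\alpha)$ and $k/N\to\alpha$, then
\begin{equation}\label{F}
F_N(k)\to2\beta\alpha-J\alpha(1-\alpha).
\end{equation}
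If $0<\beta\le\beta_m\ln2$, then \eqref{F} holds for all $0\le\alpha\le\frac12$, and in probability
\begin{equation}\label{eq}
\alpha_N\to\frac12\Big(1-\frac{g_c}g\Big)\in\Big(0,\frac12\Big),\qquad n_M\to\frac12\Big(1-\frac{g_c}g\Big)\ \text{ weakly}.
\end{equation}
\end{theorem}

The asymmetry disappears at larger couplings. Let $\beta\to0$ with $\beta\ge N^{-1+\epsilon}$, that is, $N^2\ll g\lesssim N^{3-\epsilon}$. Proposition \ref{loop} still applies, $I\ge-J\alpha(1-\alpha)$ by \eqref{WD}, and the gas attains this bound. So $\alpha_N\to\frac12$ in that whole range.

\subsection{The transition to uniform order}

For any $m$ and $2\beta<J$, the gas has $I\le-\frac J4(1-2\beta/J)^2$ at the optimal filling, while always $I\ge-J\alpha$. So $\alpha_N$ stays away from zero. In the other direction, \eqref{relax} gives $\lim H\ge2E(o)/(1+4/m^2)$, and $E(o)\ge\alpha(1-\alpha)$. So $\alpha_N\to0$ when $2\beta>(1+4/m^2)J$.

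We close the gap for $m\ge8$. Then $12J\le12(1+\ln(1+m^2))<m^2-1$, and hence $2R^2=12/m^2<\gamma/J$. Combine \eqref{easy} with a small enough weight $\theta=\theta(m)>0$ of \eqref{hard}. The result is
\[
\bar E(R)\ge\alpha(1-\alpha)+\theta\alpha^2-\frac\gamma JD(n)\qquad(0\le\alpha\le\tfrac12).
\]
If $2\beta\ge J$, we may replace $2\beta$ by $J$ in \eqref{master}, and we get $I\ge J\theta\alpha^2$. So $\alpha_N\to0$. If $2\beta<J$, we get
\[
I\ge2\beta\theta\alpha^2-(J-2\beta)\alpha,
\]
which is positive for $\alpha>(J-2\beta)/(2\beta\theta)$. When $J-2\beta$ is small, all smaller $\alpha$ satisfy $\beta\le\beta_m\ln(1/\alpha)$, and \eqref{gas} applies to them. The gas at its optimal filling is then the equilibrium, and we have proved the second theorem.

\begin{theorem}\label{T2}
Fix $m>0$ and $g/N^2$. If $g>g_c$, then $\alpha_N$ is bounded away from zero with probability tending to one. If $g<g_c/(1+4/m^2)$, then $\alpha_N\to0$ in probability.

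If $m\ge8$, then $\alpha_N\to0$ for all $g\le g_c$, and there is $\varepsilon_m>0$ such that \eqref{eq} holds for $g_c<g<(1+\varepsilon_m)g_c$. For these $m$ and all $g<(1+\varepsilon_m)g_c$,
\[
\min_kF_N(k)\to-\frac J4\Big(1-\frac{g_c}g\Big)_+^2 ,
\]
so the transition at $g_c$ is of second order.
\end{theorem}

The number $8$ is not optimized, but some lower bound on $m$ is needed. For small $m$, take a diagonal $\Sigma$ which passes linearly from $-1$ to $1$, avoiding $0$, over about $1/m$ central entries. It has $H=O(m)$ and $W\ge\frac14\ln(1+m^2)$. Since $J=O(m^2\ln(1/m))$, it has $I<0$ at $g=g_c$.

\subsection{Deep wells}

Finally, fix $\lambda>0$, put $2\beta=J-\lambda$, and let $m\to\infty$ after $N\to\infty$. Then $\beta\to\infty$ and $\beta/m^2\to0$.

In the variable $t=(1-x_3)/2$, an axially symmetric profile has
\[
D=\int_0^1\Big(\int_0^t(n-\alpha)\Big)^2\frac{dt}{t(1-t)} .
\]
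Evaluating this for the cap of Lemma \ref{trial}(b) and using \eqref{WD}, we find that the cap has $I\le F_\infty(\alpha)$, where
\begin{equation}\label{Finf}
\begin{split}
F_\infty(\alpha)&=-\lambda\alpha(1-\alpha)+D(\text{cap})\\
&=-(1+\lambda)\alpha(1-\alpha)-\alpha^2\ln\alpha-(1-\alpha)^2\ln(1-\alpha).
\end{split}
\end{equation}
Conversely, \eqref{WD} and \eqref{relax} give, for every configuration,
\[
I\ge\frac{2\beta}{1+4/m^2}\big[E(o)-\alpha(1-\alpha)\big]-\frac{2\beta}{m^2}-\lambda\alpha(1-\alpha)+\gamma D(n).
\]
Take configurations for a sequence $m\to\infty$, with $I$ bounded above and fillings tending to $\alpha\le\frac12$. The bracket is nonnegative, so it tends to zero. If $\alpha=0$, the profiles tend to zero. If $\alpha>0$, Lemma \ref{trial}(c) shows that any weak limit $n$ of the profiles has $|\int n(x)x|\ge\alpha(1-\alpha)$. Among functions $0\le n\le1$ of mean $\alpha$ this is the largest possible dipole moment, and only indicators of caps attain it. So every limit is a cap, and $\liminf I\ge F_\infty(\alpha)$ by the continuity of $D$.

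With $v=1-2\alpha$ we have $F_\infty'(\alpha)=v\,(\Lambda(\alpha)-\lambda)$, where
\[
\Lambda(\alpha)=\frac{2(1-\alpha)\ln(1-\alpha)-2\alpha\ln\alpha}{1-2\alpha}=2-2\ln2-\sum_{j\ge1}\frac{v^{2j}}{j(2j+1)} .
\]
This increases from $0$ to $2-2\ln2$ on $[0,\frac12]$. Hence $F_\infty$ has a unique minimizer $\alpha_\lambda$ there. By the preceding paragraph, configurations with $I\le F_\infty(\alpha_\lambda)$ approach the caps of area $\alpha_\lambda$ as $m\to\infty$. This proves the last theorem.

\begin{theorem}\label{T3}
Fix $\lambda>0$ and let $2\beta=J-\lambda$. If $k/N\to\alpha\le\frac12$, then
\[
\lim_{m\to\infty}\limsup_{N\to\infty}|F_N(k)-F_\infty(\alpha)|=0 .
\]
Let $\alpha_\lambda$ solve $\Lambda(\alpha_\lambda)=\lambda$ if $\lambda<2-2\ln2$, and let $\alpha_\lambda=\frac12$ otherwise. Let $\mathcal V$ be any weak neighbourhood of the set of indicators of caps of area $\alpha_\lambda$. For all sufficiently large $m$, the probability that $n_M\in\mathcal V$ tends to one as $N\to\infty$.
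\end{theorem}

\subsection{Comparison with earlier results}

The critical line is related to the function $f(z)=\ln(1+1/z)$ on which the bootstrap of \cite{P} rests: $J=\int_0^{m^2}f(z)\,dz$. The term responsible for partial filling is of a different kind. To leading order it can be written as
\[
2\beta\alpha N^2=\beta N^2-\sqrt\beta\,N\,|\Tr M| .
\]
Because of the absolute value, an effective action which is smooth in the moments of $M$ cannot reproduce it.

The hemisphere proposed in \cite{Martin} as the non-uniform state appears in Theorem \ref{T3} for $\lambda\ge2-2\ln2$. It is only part of the non-uniform region. For large fixed $m$, our theorems show that as $g$ increases the model passes through uniform order, an isotropic partially filled phase, a region of broken rotational symmetry, and an isotropic partially filled phase again. Kov\'a\v cik and O'Connor \cite{KO} conjectured that the non-uniform region consists of several phases, and this is so in the present scaling. Their simulations also take $g\sim N^2$, but with $r\sim N^{3/2}$. That corresponds to $m\to0$ with $N$, which our theorems do not cover.

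We have not treated the planar scaling $g\sim N^3$. Nor have we determined the free energy for all $(m,\beta)$, the boundaries of the anisotropic region at finite $m$, or the smallest $m$ for which \eqref{gc} is the critical line. Proposition \ref{loop} holds at all these values of $(m,\beta)$, and should be a useful starting point for the last three questions.

\end{document}
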